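# On the Limits of Path-wise Performance Guarantees in a Packet-switched Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-wise guarantee bounds the backlog of a control policy, at every instant, by a constant multiple of the backlog of any other policy. Moallemi and Shah proved such a guarantee for the critically loaded fluid model of a network with both flows and packets. The factor for their MWUM-$\alpha$ policy tends to $1/\gamma$ as $\alpha\to0$, where $\gamma>0$ is the balance factor of the network. They suggested that a guarantee of this kind might also hold under diffusion scaling.

We determine the best possible guarantee on both scales. In the fluid model, the optimal factor, in the worst case over networks with balance factor $\gamma$, is the root $\kappa$ of $(1-1/\kappa)e^{1/\kappa}=1-\gamma$. It is asymptotic to $(2\gamma)^{-1/2}$ for small $\gamma$, whereas MWUM-$\alpha$ can lose the full factor $1/\gamma$ as $\alpha\to0$. Under diffusion scaling, we consider networks that start empty and have nondegenerate workload noise, as all single-hop networks do. A finite factor is attainable if and only if the cone of workload vectors is closed under coordinate-wise minima, and we identify the optimal factor for each such network. In particular, no policy has a finite path-wise factor in a $2\times2$ switch with positive loads and all ports critical, although $\gamma=1$ there.

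**Keywords:** Flow-level model, packet-level model, balance factor, path-wise optimality, competitive analysis, heavy traffic.

## 1. Introduction

A control policy for a congested network can be judged in two ways. One is to compare its mean backlog with the smallest achievable mean. The other is to run it alongside a rival policy on the same traffic and compare the two backlogs at every instant. A guarantee of the second, *path-wise*, kind is stronger. It holds at once for every time horizon and every discount rate.

Exact path-wise optimality is often impossible. A policy that reduces the backlog quickly may leave a bottleneck idle, and under critical loading that capacity is never recovered. It is therefore natural to ask for path-wise optimality up to a constant factor.

Moallemi and Shah [15] obtained such a result in a model that combines congestion control with packet scheduling. They associate with each critically loaded network a *balance factor* $\gamma\in[0,1]$. When $\gamma>0$, the fluid cost of their MWUM-$\alpha$ policy is at all times within a factor $(1+\beta(\alpha))/\gamma$ of that of any other policy, where $\beta(\alpha)\to0$ as $\alpha\to0$ [15, Theorem 8]. They close by raising the possibility of a similar guarantee under diffusion scaling [15, Section 9].

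Our aim is to find out how far this guarantee can be improved, by any policy. The contributions are the following.

1. We find the optimal dependence on $\gamma$ in the fluid model. Every network with $\gamma>0$ admits the factor $\kappa(\gamma)\le\gamma^{-1/2}$, under a policy that knows the load and the initial state. No smaller function of $\gamma$ is possible, even for single-hop networks with one critical resource. For $\gamma=1/100$, the factor $100$ becomes about $7.4$.

2. We show that the analysis in [15] is tight for MWUM-$\alpha$. On the same networks, its factor comes arbitrarily close to $1/\gamma$ as $\alpha\to0$, and no choice of $\alpha$ does appreciably better than $1/(2\gamma)$.

3. We determine the optimal path-wise factor under diffusion scaling for every network that starts empty and has nondegenerate workload noise. The factor is infinite unless the workload cone is closed under coordinate-wise minima. In that case it is the largest ratio between the values of two linear programs.

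4. We show that balance does not govern the diffusion scale. Consider an input-queued switch with positive loads, at least one critical input and at least one critical output. Its optimal factor is $1$ if $\gamma=0$ and infinite if $\gamma>0$. We also give a five-queue network with optimal factor $3$ in which the diffusion-scaled cost of MWUM-$\alpha$ diverges in probability as $\alpha\to0$.

Thus the fluid guarantee can be improved by a square root and no further, and its path-wise extension to diffusion scaling is false.

Section 1.1 reviews related work, and Section 2 describes the model. Section 3 treats the fluid model and Section 4 treats diffusion scaling. Section 5 returns to MWUM-$\alpha$, and Section 6 concludes. The appendix shows how planned service rates are implemented in the stochastic network.

### 1.1. Literature Review

Maximum weight scheduling is due to Tassiulas and Ephremides [19]. With a single critical resource, policies of this type minimize workload in heavy traffic [18, 5]. Shah and Wischik [17] studied the critical fluid model with several critical resources and the effect of letting $\alpha\to0$. Ji, Athanasopoulou and Srikant [9] showed that this limit need not be optimal in heavy traffic. Constant factor bounds on the *mean* stationary backlog are known for input-queued switches under suitable traffic [16, 12]. They are compatible with our results, which concern sample paths.

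The existence of exactly path-wise optimal controls has been studied for fluid networks by Chen and Yao [3], and for workload models by Meyn [14]. Yang [20] studied least controls for constrained linear stochastic systems. The underlying geometry goes back to Cottle and Veinott [4], and our Lemma 9 is a variant for cones of their characterization of polyhedra with least elements. These works concern exact optimality. We show that under diffusion scaling *any* finite factor already forces minimal workloads, and we compute the best factor. We know of no earlier improvement of, or converse to, the balance factor bound of [15].

Our diffusion-scale policy keeps workloads minimal and stores them as cheaply as possible. This is the *hierarchical greedy ideal* of Harrison, Mandayam, Shah and Yang [8]. Budhiraja and Johnson [1, 2] attain it in resource sharing networks with local traffic. It is in general suboptimal for expected cost, but Theorem 4 shows that it is optimal for the path-wise factor. Our implementation follows the discrete-review and tracking ideas of Harrison [7] and Maglaras [11].

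Finally, the constant $\kappa(\gamma)$ is known from online search and one-way trading [6]. It is the limit, as $k\to\infty$, of the optimal ratio for $k$-min search with price range $1/\gamma$, found by Lorenz, Panagiotou and Steger [10]. The mixing density in Section 3.2 and the summation in Section 3.3 are adapted from that literature. Our contribution is to show that the same constant governs a deterministic network control problem, in which the unknown time of comparison plays the role of the adversary.

## 2. Network Model

In this section, we recall the model of [15]. Throughout, $|\cdot|$ is the $\ell_1$ norm. Inequalities, minima, and positive and negative parts of vectors are taken coordinate-wise.

### 2.1. Flows and Packets

There are finite sets $\mathcal E$ of queues and $\mathcal F$ of flow types. Flows of type $f$ arrive as a Poisson process of rate $\nu_f$, and $N_f$ is the number present. While $N_f>0$, these flows generate packets at a total Poisson rate in $[0,C]$ chosen by the policy. With each packet, one flow departs with probability $\mu_f\in(0,1)$.

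Packets of type $f$ join the queue $\iota(f)$, and we set $\Gamma_{ef}=\mathbb I\{\iota(f)=e\}$. Each queue has at most one next hop, recorded in an acyclic routing matrix $R$. Put $\Xi=(I-R^\top)^{-1}\ge0$. The network is *single-hop* if $R=0$. The vector of queue lengths is $Q$.

At each integer time, the policy picks a schedule from a set $\mathcal S\subset\{0,1\}^{\mathcal E}$, and every nonempty scheduled queue transmits one packet. The set $\mathcal S$ contains the unit vectors and is closed downwards. Let $\Lambda$ be its convex hull. At integer times, we observe the state just before the transmissions.

The offered loads are $\rho_f=\nu_f/\mu_f$, and the queue loads are $\lambda=\Xi\Gamma\rho$. As in [15], we assume $0<\rho_f<C$ for all $f$, and $\lambda>0$.

The MWUM-$\alpha$ policy, for $\alpha>0$, allocates the rate $\min\{C,N_f/Q_{\iota(f)}\}$ to type $f$ when $N_f>0$. It picks a schedule $\pi$ that maximizes $\pi^\top(I-R)Q^\alpha$.

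### 2.2. Workload and Cost

Let $\mathcal P=\{\zeta\ge0:\zeta^\top\pi\le1\text{ for all }\pi\in\mathcal S\}$. By linear programming duality, $\sigma\in\Lambda$ if and only if $\sigma\ge0$ and $\zeta^\top\sigma\le1$ for every vertex $\zeta$ of $\mathcal P$.

We always assume *critical loading*, that is, $\max_{\zeta\in\mathcal P}\zeta^\top\lambda=1$. The maximizing vertices $\zeta^1,\dots,\zeta^J$ are the *critical resources*. The *workload map* $w:\mathbb R^{\mathcal E}\to\mathbb R^J$ is given by $w_j(y)=(\zeta^j)^\top\Xi y$. Its coefficients are nonnegative.

A state with flow counts $n$ and queue lengths $q$ has *backlog* and *cost*
$$y=q+\Gamma\operatorname{diag}(\mu)^{-1}n,\qquad c=|y|.$$
For $y\ge0$, define
$$c^*(y)=\min\{|y'|:y'\ge0,\ w(y')\ge w(y)\},\qquad c^\circ(y)=\min\{|y'|:y'\ge0,\ w(y')=w(y)\}.$$

**Definition 1 (Balance Factor [15]).** The balance factor is $\gamma=\min\{c^*(y):y\ge0,\ |y|=1\}$. The network is *balanced* if $\gamma>0$.

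The balance factor is the value of a linear program with rational data, so it is always rational.

## 3. Fluid Model

In this section, we find the best path-wise factor that can be guaranteed in terms of $\gamma$.

### 3.1. Formal Statement

A *trajectory* is a nonnegative Lipschitz path $(n(\cdot),q(\cdot))$ such that, for almost every $t$,
$$\dot n=\nu-\operatorname{diag}(\mu)x,\qquad \dot q=\Gamma x-(I-R^\top)\sigma,\qquad x(t)\in[0,C]^{\mathcal F},\quad\sigma(t)\in\Lambda.$$
Every fluid limit of every policy is a trajectory. Conversely, every trajectory is the fluid limit of a sequence of policies, as shown in the appendix.

Along a trajectory, $\dot y=\Gamma\rho-(I-R^\top)\sigma$, so
$$\frac{d}{dt}w_j(y)=1-(\zeta^j)^\top\sigma\ge0.\tag{1}$$
The choice $x=\rho$, $\sigma=\lambda$ keeps the state constant. We call this *freezing* the state.

An *MWUM-$\alpha$ trajectory* also satisfies the following at almost every time:

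- $\sigma$ maximizes $\sigma^\top(I-R)q^\alpha$ over $\Lambda$.
- If $n_f>0$, then $x_f=\min\{C,n_f/q_{\iota(f)}\}$.
- If $n_f=0$, then $x_f=\rho_f$ and $q_{\iota(f)}=0$.

We will use the following fluid limit theorem [15, Theorem 1]. Suppose that $r^{-1}(N(0),Q(0))$ converges as $r\to\infty$. Then, under MWUM-$\alpha$ and on any bounded interval, the distance from $r^{-1}(N(r\cdot),Q(r\cdot))$ to the set of these trajectories tends to zero in probability.

**Definition 2 (Fluid Factor).** Given an initial state, let $V(t)$ be the least cost at time $t$ over all trajectories from that state. A trajectory is *$K$-competitive* if $c(t)\le KV(t)$ for all $t\ge0$. The *fluid factor* $K_{\mathrm F}$ is the infimum of the $K$ for which every initial state has a $K$-competitive trajectory.

The function $u\mapsto(1-u)e^u$ decreases from $1$ to $0$ on $[0,1]$. For $\gamma\in(0,1]$, we may therefore define $\kappa=\kappa(\gamma)\ge1$ by
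$$(1-1/\kappa)\,e^{1/\kappa}=1-\gamma.\tag{2}$$
The function $\kappa(\cdot)$ is decreasing. Equation (2) can be written as $\gamma\kappa^2=\int_0^1se^{s/\kappa}\,ds$. Hence $(2\gamma)^{-1/2}\le\kappa(\gamma)\le\gamma^{-1/2}$, and $\kappa(\gamma)\sim(2\gamma)^{-1/2}$ as $\gamma\to0$.

**Theorem 1.** *Every balanced, critically loaded network has $K_{\mathrm F}\le\kappa(\gamma)$.*

**Theorem 2.** *Let $\gamma\in(0,1)$ be rational and let $\varepsilon>0$. There are a critically loaded single-hop network with one critical resource and balance factor $\gamma$, an initial state, and a number $\theta\in(0,1)$, such that:*

*(i) No trajectory from this state is $(\kappa(\gamma)-\varepsilon)$-competitive.*

*(ii) For every $\alpha>0$, every MWUM-$\alpha$ trajectory from this state satisfies, for all sufficiently large $t$,*
$$\frac{c(t)}{V(t)}\ge\frac{1-\varepsilon}{1+\theta^{1/\alpha}}\cdot\frac1\gamma .$$

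The bound in (ii) always exceeds $(1-\varepsilon)/(2\gamma)$ when $\varepsilon<1$, and it tends to $(1-\varepsilon)/\gamma$ as $\alpha\to0$.

### 3.2. Proof of Theorem 1

If the initial cost is zero, freeze the state. Otherwise, rescale space and time so that the initial cost is $1$.

By averaging the controls, any state reachable at time $t$ is reachable along a straight line. These states form a compact convex set, so $V(t)$ is attained. The function $V$ is continuous because costs are uniformly Lipschitz in time. It is nonincreasing because states can be frozen. By (1), its limit $g$ satisfies $g\ge\gamma$.

If $g=1$, freezing is optimal. Otherwise, let $K=\kappa(g)\le\kappa(\gamma)$, so that $g<1/K<1$. For $a\in(g,1/K]$, let $t_a$ be the first time at which $V=a$. Let the trajectory $\mathfrak z_a$ move along a straight line to an optimal state at time $t_a$, and then freeze. Taking the optimal state of least Euclidean norm makes this choice measurable in $a$. The cost of $\mathfrak z_a$ never exceeds $1$, and it equals $a$ from time $t_a$ on.

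By (2), $K/(1-a)$ is a probability density on $(g,1/K]$. The constraints defining trajectories are convex, so
$$\mathfrak z=\int_g^{1/K}\mathfrak z_a\,\frac{K}{1-a}\,da$$
is a trajectory. Let $c(\cdot)$ be its cost, and fix $t$.

If $V(t)\ge1/K$, then $c(t)\le1\le KV(t)$. Otherwise, $t_a\le t$ for every $a\in(V(t),1/K]$, and
$$c(t)\le1-\int_{V(t)}^{1/K}(1-a)\frac{K}{1-a}\,da=KV(t).\qquad\blacksquare$$

### 3.3. Proof of Theorem 2

In the network below, backlog in one group of queues can be exchanged for a smaller backlog in a second group. Better exchange rates are available only at much lower speeds.

**The network.** Choose rationals $1>a_1>\dots>a_M=\gamma$, with $M\ge2$ and common denominator $D$, and an integer $L\ge2$. Put
$$s_k=DL^{M-k}\quad(1\le k\le M),\qquad s_{M+1}=0,\qquad h=s_1.$$
There are two groups $\mathcal A$ and $\mathcal B$, each with $m\ge2h$ queues. Each queue has its own flow type, with $\rho_f=h/m$ and $\mu_f=1/2$, and $C=1$. A set of $i$ queues from $\mathcal A$ and $j$ queues from $\mathcal B$ has *type* $(i,j)$. It is a schedule if and only if
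$$a_k(i-h)+(j-h)\le s_{k+1},\qquad k=1,\dots,M.\tag{3}$$

The types $(h,h)$ and $(h-D,h+\gamma D)$ satisfy (3). So does
$$P_k=(h+s_k,\ h-a_ks_k),\qquad k=1,\dots,M.$$
Indeed, constraint $l$ reads $(a_l-a_k)s_k\le s_{l+1}$. The left side is nonpositive if $l\ge k$, and is at most $s_k\le s_{l+1}$ if $l<k$.

The load $\lambda$ is the average of the schedules of type $(h,h)$, and it makes constraint $M$ tight. Hence the network is critically loaded. A critical resource $\zeta$ must give weight $1$ to every schedule of type $(h,h)$. Since $0<h<m$, it is constant on each group. The types $(h\pm D,h\mp\gamma D)$ then force $\zeta_{\mathcal A}=\gamma\zeta_{\mathcal B}$, so the critical resource is unique.

Write $y_{\mathcal A},y_{\mathcal B},q_{\mathcal A},q_{\mathcal B}$ for totals over the groups. Then $c^*(y)=\gamma y_{\mathcal A}+y_{\mathcal B}$, and the balance factor is $\gamma$.

Start with no flows, with $q_e=1/m$ on $\mathcal A$, and with $\mathcal B$ empty. Using $x=\rho$ and the uniform mixture of schedules of type $P_k$ empties $\mathcal A$ at time $t_k=1/s_k$. Together with (1), this gives
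$$V(t_k)\le a_k,\qquad V(t)=\gamma\quad\text{for }t\ge t_M.\tag{4}$$
Along any trajectory, put $u=-\dot y_{\mathcal A}$. The constraints (3) say that
$$\dot y_{\mathcal B}\ge a_ku-s_{k+1},\qquad k=1,\dots,M.\tag{5}$$

**Part (i).** Fix a rational $K>1$ with $\kappa(\gamma)-\varepsilon<K<\kappa(\gamma)$. Then $1/K>\gamma$, and we choose the grid so that $a_p=1/K$ for some $p$. Suppose that a trajectory is $K$-competitive.

Let $\Delta_p=1-y_{\mathcal A}(t_p)$, and let $\Delta_k=y_{\mathcal A}(t_{k-1})-y_{\mathcal A}(t_k)$ for $k>p$. These numbers may have either sign. Integrate inequality $p$ of (5) over $[0,t_p]$, and inequality $k$ over $[t_{k-1},t_k]$ for $k>p$. Since $s_{k+1}t_k\le1/L$,
$$c(t_k)\ge1-\Phi_k-\frac ML,\qquad\text{where }\Phi_k=\sum_{i=p}^k(1-a_i)\Delta_i.$$
By (4), $\Phi_k\ge1-Ka_k-M/L$ for $k\ge p$. Since $y_{\mathcal A}(t_M)\ge0$, we also have, with $\Phi_{p-1}=0$,
$$1\ge\sum_{k=p}^M\Delta_k=\sum_{k=p}^M\frac{\Phi_k-\Phi_{k-1}}{1-a_k}.$$
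The right side is a linear combination of $\Phi_p,\dots,\Phi_M$. Its coefficients are positive, because the $a_k$ decrease, and they sum to $1/(1-a_p)$. Substituting the lower bounds, and using $Ka_p=1$, gives
$$1\ge K\sum_{k=p+1}^M\frac{a_{k-1}-a_k}{1-a_k}-\frac{M}{L(1-1/K)}.\tag{6}$$
As the grid is refined, the first term tends to $K\log\frac{1-\gamma}{1-1/K}$. This exceeds $1$ because $K<\kappa(\gamma)$. Hence (6) is false for a sufficiently fine grid and all sufficiently large $L$.

**Part (ii).** We first check that an MWUM-$\alpha$ trajectory stays symmetric within each group. For two queues $e,e'$ in the same group, write $\delta q=q_e-q_{e'}$, and likewise $\delta n$, $\delta x$ and $\delta\sigma$. Almost everywhere,
$$\frac d{dt}\big(|\delta q|+2|\delta n|\big)=(\operatorname{sgn}\delta q-\operatorname{sgn}\delta n)\,\delta x-(\operatorname{sgn}\delta q)\,\delta\sigma .$$
We have $(\operatorname{sgn}\delta q)\delta\sigma\ge0$, since otherwise swapping $\sigma_e$ and $\sigma_{e'}$ would increase the weight.

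Suppose that $\operatorname{sgn}\delta q>\operatorname{sgn}\delta n$, so that $q_e\ge q_{e'}$ and $n_e\le n_{e'}$. If $n_e>0$, the rate formula gives $\delta x\le0$. If $n_e=0$, then $q_e=q_{e'}=0$ and $n_{e'}>0$, so $x_{e'}=C$ and again $\delta x\le0$. The opposite case is symmetric. The derivative is therefore nonpositive, and $\delta q=\delta n=0$ at all times.

Take $L$ large enough that $\theta=a_1+2/L<1$ and $a_1-2/L>0$. Let $\tau$ be the first time at which $q_{\mathcal A}^\alpha\le\theta q_{\mathcal B}^\alpha$. Before $\tau$, the weight ratio $\phi=(q_{\mathcal B}/q_{\mathcal A})^\alpha$ is less than $1/\theta$. Comparing $\sigma$ with a schedule of type $P_1$ gives
$$u-\phi\,\dot y_{\mathcal B}\ge s_1(1-\phi a_1).$$
Combining this with (5) for $k=1$, we obtain
$$u\ge s_1-\frac{\phi s_2}{1-\phi a_1}\ge s_1-\frac{s_2}{\theta-a_1}=\frac{s_1}2 .$$
Thus $\tau$ is finite. By (5) again, $\dot y_{\mathcal B}\ge(a_1-2/L)u$ before $\tau$, so
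$$y_{\mathcal B}(\tau)\ge(a_1-2/L)\big(1-y_{\mathcal A}(\tau)\big).\tag{7}$$

On $[0,\tau]$ we have $y_{\mathcal A}\le1$, so $q_e\le1/m$ for $e\in\mathcal A$. The corresponding flow count cannot increase while it exceeds $\rho_e/m$. Flows therefore contribute at most $2h/m$ to $y_{\mathcal A}$, and
$$y_{\mathcal A}(\tau)\le 2h/m+\theta^{1/\alpha}y_{\mathcal B}(\tau).$$
Substitute this in (7). By (1), for every $t\ge\tau$,
$$c(t)\ge\gamma y_{\mathcal A}(t)+y_{\mathcal B}(t)\ge y_{\mathcal B}(\tau)\ge\frac{(a_1-2/L)(1-2h/m)}{1+\theta^{1/\alpha}}.$$
Choose $a_1$ close to $1$, then the rest of the grid, then $L$, and finally $m$. Part (ii) follows from (4), and part (i) holds for the same network. $\blacksquare$

### 3.4. Wired Networks

The square root also appears without interference between links. Call a network *wired* if its queues are partitioned into links, and the only scheduling constraint is that each link serves at most one queue per slot. The critical resources are then the fully loaded links. The workload of a link is the backlog that has yet to cross it.

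**Proposition 3.** *Consider wired networks in which every link is critical and every route has at most $H$ links. Each of them has $K_{\mathrm F}\le\sqrt H$. If $H=k^2$ for an integer $k\ge2$, and $0<\varepsilon<1/2$, one of them has $K_{\mathrm F}\ge(1-\varepsilon)\sqrt H/2$.*

*Proof.* Since $|y|\le|w(y)|\le H|y|$ for $y\ge0$, we have $\gamma\ge1/H$. Theorem 1 gives the upper bound.

For the lower bound, divide $H$ main links into $k$ blocks of $k$ links. Each block has a *medium* route of load $\varepsilon$, which crosses the block and then a side link of its own. One *long* route of load $\varepsilon^2$ crosses all the main links. A one-hop route on every link brings its load to $1$. Each route has its own queues. Start with one unit in the one-hop queue of each main link.

Suspending the medium routes, and giving their capacity to these queues, yields $V(1/\varepsilon)\le k$. Suspending the long route instead yields $V(1/\varepsilon^2)\le1$.

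Consider a $K$-competitive trajectory, and let $P$ be its medium-route backlog at time $1/\varepsilon$. From then on, the side links have total workload at least $P$. No route crosses two side links, so $P\le c(1/\varepsilon^2)\le K$. At time $1/\varepsilon$, the main links have total workload at least $H$, and the long route holds at most $\varepsilon$. Hence
$$Kk\ge c(1/\varepsilon)\ge H-kP-H\varepsilon\ge(1-\varepsilon)k^2-Kk.\qquad\blacksquare$$

## 4. Diffusion Scaling

In this section, we compare policies on the scale at which the backlog is created by random fluctuations in the traffic.

### 4.1. Formal Statement

Consider systems indexed by an integer $r\to\infty$. They start empty, and their flow arrival rates $\nu^r$ are such that $r(\nu^r-\nu)$ converges. For a process $Z$ in system $r$, write $\hat Z(t)=Z(r^2t)/r$. A *policy* now means one policy for each $r$.

Policies are compared on the same traffic. Let $B_{f,1},B_{f,2},\dots$ be independent geometric variables with mean $1/\mu_f$. The $k$th departure of type $f$ occurs when that type generates its $(B_{f,1}+\dots+B_{f,k})$th packet. Let $G_f(t)$ be the sum of the $B_{f,k}$ with $k$ at most the number of type $f$ arrivals by time $t$. All policies share the compound Poisson process $G$.

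A policy may be randomized, and may use all the parameters and the whole past. We require only that its history up to time $t$, together with that of $G$, be independent of the later increments of $G$.

**Definition 3 (Diffusion Factor).** A policy with cost process $c$ is *$K$-competitive under diffusion scaling* if, for every rival policy with cost process $c'$ and all $T,\eta>0$,
$$\lim_{r\to\infty}\mathsf P\big(\hat c(t)>K\hat c'(t)+\eta\text{ for some }t\le T\big)=0.$$
The *diffusion factor* $K_{\mathrm D}$ is the infimum of the $K$ for which such a policy exists, with $\inf\emptyset=\infty$.

**Definition 4 (Workload Cone).** The workload cone is $\mathcal W=w(\mathbb R_+^{\mathcal E})$. It is *min-closed* if $v\wedge v'\in\mathcal W$ whenever $v,v'\in\mathcal W$. The workload noise is *nondegenerate* if $w(\Gamma\mathbb R^{\mathcal F})=w(\mathbb R^{\mathcal E})$.

Nondegeneracy holds whenever every queue is the ingress queue of some flow type. In particular, it holds in every single-hop network. Define
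$$\chi=\sup\left\{\frac{c^\circ(y)}{c^*(y)}:y\ge0,\ w(y)\ne0\right\}.$$
In a balanced network $\chi\le1/\gamma$, because $c^\circ(y)\le|y|\le c^*(y)/\gamma$.

**Theorem 4.** *Consider a critically loaded network, balanced or not.*

*(i) If $\mathcal W$ is min-closed, then $\chi<\infty$ and some policy is $\chi$-competitive under diffusion scaling.*

*(ii) If the workload noise is nondegenerate and some policy is $K$-competitive under diffusion scaling with $K<\infty$, then $\mathcal W$ is min-closed and $K\ge\chi$.*

*Thus, with nondegenerate workload noise, $K_{\mathrm D}=\chi$ if $\mathcal W$ is min-closed, and $K_{\mathrm D}=\infty$ otherwise.*

The proof of (ii) compares costs only at the times $1$ and $2$. It uses only rivals that offer schedules in an order fixed in advance.

### 4.2. Examples

An input-queued switch is a single-hop network with one queue for each input-output pair. Its schedules are the matchings.

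**Corollary 5.** *Consider a $d\times d$ switch, $d\ge2$, in which every queue has positive load, no port is overloaded, and at least one input and one output have load $1$. If $\gamma>0$, then $K_{\mathrm D}=\infty$. If $\gamma=0$, then $K_{\mathrm D}=1$.*

*Proof.* Here $\Lambda$ is the set of doubly substochastic matrices, and the workloads are the total backlogs at the critical ports. The switch is balanced exactly when every queue belongs to a critical port, that is, when all inputs or all outputs are critical.

Suppose that all inputs are critical, and let $j$ be a critical output. Take the workload vectors of a unit backlog in queue $(1,j)$ and of a unit backlog in queue $(2,j)$. Their minimum is $0$ at every input and $1$ at output $j$, so it is not in $\mathcal W$. The case in which all outputs are critical is symmetric.

Now suppose that some input and some output are not critical. Let $v,v'\ge0$ be any workloads for the critical inputs and outputs, respectively, with $s=\max\{|v|,|v'|\}>0$. Put $v_iv'_j/s$ in queue $(i,j)$ for critical $i$ and $j$. Put the rest of each port's workload in a queue that it shares with a noncritical port. This realizes $(v,v')$ at cost $|v|+|v'|-|v||v'|/s=s$. Every backlog with at least these workloads costs at least $s$. Hence $\mathcal W$ is an orthant and $\chi=1$. $\blacksquare$

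A switch with all ports critical has $\gamma=1$, so $K_{\mathrm F}=1$ and $K_{\mathrm D}=\infty$. In the other direction, the networks of Theorem 2 have one critical resource, so $K_{\mathrm D}=1$ while $K_{\mathrm F}$ is arbitrarily large.

A finite diffusion factor can be close to $1/\gamma$. The *star* is the single-hop network with a center queue $0$ and leaves $1,\dots,H$, where $H\ge2$. A schedule serves either the center or any set of leaves, and all loads are $1/2$. Then $w_j=y_0+y_j$, $\mathcal W=\mathbb R_+^H$, and
$$c^*=\max_jw_j,\qquad c^\circ=\sum_jw_j-(H-1)\min_jw_j.$$
Hence $\gamma=1/H$ and $K_{\mathrm D}=\chi=H-1$, with the supremum attained at $w=(1,\dots,1,0)$. The square root improvement of Theorem 1 therefore has no counterpart under diffusion scaling.

### 4.3. Preliminaries

Below, $b$ is a positive constant that depends only on the network and may change from line to line.

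Let $A_f(t)$ be the number of type $f$ packets generated by time $t$. Define
$$Y=Q+\Gamma(G-A),\qquad \xi(t)=\Gamma(G(t)-\rho t).$$
Thus $Y\ge0$ counts the queued packets and the packets that have yet to be generated. The packets transmitted in a slot form a schedule. As in (1), it follows that under every policy
$$I=w(Y-\xi)\ \text{ starts at }0\text{ and is nondecreasing along integer times.}\tag{8}$$

The process $\hat\xi$ converges weakly to the image under $\Gamma$ of a nondegenerate Brownian motion with drift. Consequently, for $g\in\Gamma\mathbb R^{\mathcal F}$ and $\eta>0$, the event
$$E_\eta(g)=\Big\{\sup_{t\le1}|\hat\xi(t)-tg|<\eta\Big\}$$
has probability bounded away from zero for large $r$.

The next two lemmas are proved in the appendix.

**Lemma 6.** *Fix $T$. There are constants $\epsilon_r\to0$ such that, with probability tending to $1$, the backlog $y$ under every policy satisfies $|\hat y(t)-\hat Y(t)|\le\epsilon_r(1+|\hat Y(t)|)$ for all $t\le T$.*

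In each comparison below, one of the two scaled costs is tight or is bounded on the event considered. Lemma 6 therefore allows us to use $|\hat Y|$ in place of $\hat c$.

**Lemma 7.** *There is $\delta_0>0$ with the following property. Suppose that at each integer time $\tau$ a vector $u(\tau)$ is chosen from the past of $G$, with $w(u(\tau))\ge0$ and $|u(\tau)|\le\delta_0$. Put*
$$\bar Y(\tau)=\xi(\tau)+\sum_{s<\tau}u(s).$$
*Then there is a policy such that, for every $T$,*
$$\max_{\tau\le r^2T}|Y(\tau)-\bar Y(\tau)|\le b\max_{\tau\le r^2T}|\bar Y(\tau)^-|+o_{\mathsf P}(r).$$
*If $u$ is deterministic, so is the sequence of schedules that this policy offers.*

### 4.4. Proof of Theorem 4(i)

For $v\in\mathcal W$, let $\mathcal O(v)$ be the set of cheapest backlogs with workload exactly $v$. The optimal set of a linear program is Lipschitz in the right-hand side, in the Hausdorff metric, wherever it is nonempty [13]. Thus $\mathcal O$ is Lipschitz on $\mathcal W$.

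Since $\mathcal O(0)=\{0\}$, we have $c^\circ(y)\le b|w(y)|$. Also $|w(y)|\le b\,c^*(y)$. Hence $\chi<\infty$.

**The policy.** Divide time into frames of length $\ell=\lceil\sqrt r\rceil$, and let $\xi_k=\xi(k\ell)-\xi((k-1)\ell)$. Put $y_0=0$ and $v_0=0$. Given $y_{k-1}$, consider the set
$$\{v\in\mathcal W:v\ge w(y_{k-1}+\xi_k)\}.$$
It is closed, is closed under minima, and contains $w(y_{k-1}+\xi_k^+)$. A point $v_k$ that minimizes the coordinate sum over it is therefore its least element. In particular, $|v_k-v_{k-1}|\le b|\xi_k|$.

Let $y_k$ be the point of $\mathcal O(v_k)$ closest to $y_{k-1}$ in Euclidean distance, and put $u_k=y_k-y_{k-1}-\xi_k$. Then
$$w(u_k)\ge0,\qquad|u_k|\le b|\xi_k|.$$
Apply Lemma 7 with $u(\tau)=u_k/\ell$ for $k\ell\le\tau<(k+1)\ell$. If $k=0$ or $|u_k|>\delta_0\ell$, use $u(\tau)=0$ instead.

**Its cost.** By a Chernoff bound and a union bound, with probability tending to $1$ the process $\xi$ oscillates by at most $\ell^{2/3}$ in every frame that meets $[0,r^2T]$. On this event, for large $r$, no $u_k$ is discarded and $\bar Y((k+1)\ell)=y_k+\xi_{k+1}$. Thus $\bar Y$ stays within $O(\ell)$ of $y_k\ge0$ during $[k\ell,(k+1)\ell]$. Lemma 7 gives, uniformly over these frames,
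$$Y(t)=y_k+o_{\mathsf P}(r),\qquad k\ell\le t\le(k+1)\ell.\tag{9}$$

**The comparison.** Suppose that vectors $z_k\ge0$ satisfy $w(z_k)\ge w(z_{k-1}+\xi_k)$ for all $k\ge1$. Since each $v_k$ is a least element, induction gives $w(z_k)\ge v_k$.

First take $z_k=\xi(k\ell)+\mathbf 1\max_{j\le k}|\xi(j\ell)|$. Since $|y_k|\le b|v_k|$, this shows that $\sup_{t\le T}|\hat Y(t)|$ is tight.

Next take $z_k=Y'(k\ell)$ for a rival policy, which is allowed by (8). Then
$$|y_k|=c^\circ(y_k)\le\chi\,c^*(y_k)\le\chi\,|Y'(k\ell)|.$$
Within a frame, $|Y'|$ can decrease by only $O(\ell)$. Together with (9), this gives $|\hat Y(t)|\le\chi|\hat Y'(t)|+o_{\mathsf P}(1)$ uniformly on $[0,T]$. $\blacksquare$

### 4.5. Proof of Theorem 4(ii)

Suppose that a policy holds more of some workload than a rival does. With positive probability, the subsequent traffic almost empties the rival's network, while the excess workload remains. The next lemma makes this precise.

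**Lemma 8.** *Suppose that the workload noise is nondegenerate and that a policy is $K$-competitive under diffusion scaling. Let $g\in\Gamma\mathbb R^{\mathcal F}$, let $y\ge0$ satisfy $w(y)\ge w(g)$, and let $\delta>0$. For every sufficiently small $\eta>0$, the inequalities*
$$|\hat Y(1)|\le K|y|+\delta,\qquad w(\hat Y(1))\le w(y)+\delta\mathbf 1$$
*hold on $E_\eta(g)$, except on an event whose probability tends to zero.*

*Proof.* By nondegeneracy, there is $g'\in\Gamma\mathbb R^{\mathcal F}$ with $w(g')=-w(y)$. For large $r$, define a rival by Lemma 7, with
$$u(\tau)=\begin{cases}(y-g)/r,&0\le\tau<r^2,\\ -(y+g')/r,&r^2\le\tau<2r^2,\\ 0,&\tau\ge2r^2.\end{cases}$$
On $E_\eta(g)$, the scaled version of $\bar Y$ is within $\eta$ of the nonnegative path $ty$ on $[0,1]$. Hence $|\hat Y'(1)|\le|y|+b\eta+o_{\mathsf P}(1)$. Comparing the costs at time $1$ gives the first inequality.

For the second, let
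$$E'=\Big\{\sup_{t\le1}|\hat\xi(1+t)-\hat\xi(1)-tg'|<\eta\Big\}.$$
On $E_\eta(g)\cap E'$, the scaled version of $\bar Y$ is within $2\eta$ of $(2-t)y$ on $[1,2]$. Therefore
$$|\hat Y'(2)|\le b\eta+o_{\mathsf P}(1).\tag{10}$$
Let $F$ be the part of $E_\eta(g)$ on which $w_j(\hat Y(1))>w_j(y)+\delta$ for some $j$. On $F\cap E'$, property (8) gives, for this $j$,
$$b|\hat Y(2)|\ge w_j(\hat Y(2))\ge w_j(\hat Y(1))+w_j(g')-b\eta\ge\delta-b\eta.\tag{11}$$
If $\eta$ is small in terms of $\delta$ and $K$, then (10) and (11) violate the competitive bound at time $2$ by a fixed margin. Hence $\mathsf P(F\cap E')\to0$.

The event $E'$ is independent of $F$, and its probability is bounded away from zero. Thus $\mathsf P(F)\to0$. $\blacksquare$

**Lemma 9.** *Suppose that $\{v\in\mathcal W:v\ge z\}$ has a least element for every $z\in w(\mathbb R^{\mathcal E})$. Then $w(\mathbb R^{\mathcal E})=\mathbb R^J$ and $\mathcal W$ is min-closed.*

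*Proof.* Let $\mathcal H=w(\mathbb R^{\mathcal E})$ and $\mathcal K=\mathcal H\cap\mathbb R_+^J$. The polyhedral cones $\mathcal W\subset\mathcal K$ are pointed and have nonempty interior in $\mathcal H$. Let $d_1,\dots,d_p$ generate the distinct extreme rays of $\mathcal K$.

Let $\varphi$ be a linear functional on $\mathcal H$ that is nonnegative on $\mathcal W$ and defines a facet of $\mathcal W$. We claim that $\varphi$ is positive on at most one $d_i$. Otherwise, after rescaling, $\varphi(d_i)=\varphi(d_k)=1$ for some $i\ne k$. Take $v$ in the relative interior of the facet, and put $z=v-\epsilon d_i$. For small $\epsilon>0$, both $z+\epsilon d_i$ and $z+\epsilon d_k$ lie in the facet. The least element $z^*$ of $\mathcal W$ above $z$ then satisfies
$$0\le z^*-z\le\epsilon d_i,\qquad 0\le z^*-z\le\epsilon d_k.$$
By extremality, $z^*-z$ lies on both rays, so $z^*=z$. This is impossible because $\varphi(z)<0$, and the claim follows.

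Since $-d_i\notin\mathcal W$, there is a facet functional $\varphi_i$ with $\varphi_i(d_i)>0$. By the claim, $\varphi_i(d_k)\le0$ for $k\ne i$. Write an interior point of $\mathcal W$ as $\sum_ka_kd_k$ with $a\ge0$. The matrix $(a_k\varphi_i(d_k))_{i,k}$ has positive row sums and nonpositive off-diagonal entries. It is strictly diagonally dominant, and hence nonsingular. So the $d_k$ are linearly independent, and $\mathcal K$ has exactly $\dim\mathcal H$ facets.

On the other hand, none of the $J$ inequalities $v_j\ge0$ defining $\mathcal K$ is redundant. If one were, Farkas' lemma would express $\zeta^j$ as a nonnegative combination of the other critical resources. Taking inner products with $\lambda$ shows that the coefficients would sum to $1$, which is impossible for a vertex. Hence $\mathcal K$ has $J$ facets, and $\mathcal H=\mathbb R^J$.

Finally, let $v,v'\in\mathcal W$. The least element of $\mathcal W$ above $v\wedge v'$ lies below both $v$ and $v'$, so it equals $v\wedge v'$. $\blacksquare$

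We can now finish the proof of the theorem. Fix $z\in w(\mathbb R^{\mathcal E})$, and choose $g\in\Gamma\mathbb R^{\mathcal F}$ with $w(g)=z$. Let
$$m_j=\min\{w_j(y):y\ge0,\ w(y)\ge z\},\qquad j=1,\dots,J.$$
Given $\delta>0$, apply Lemma 8 to a minimizer of each of these programs, with a common small $\eta$. By (8), we also have $w(\hat Y(1))\ge z-b\eta\mathbf 1$ on $E_\eta(g)$. This event has probability bounded away from zero. So for large $r$, some realization $v=w(\hat Y(1))\in\mathcal W$ satisfies
$$z-\delta\mathbf 1\le v\le m+\delta\mathbf 1.$$
Let $\delta\to0$. Since $\mathcal W$ is closed, it contains a point between $z$ and $m$. This point is the least element of $\mathcal W$ above $z$. By Lemma 9, $\mathcal W$ is min-closed.

Next fix $y\ge0$, choose $g\in\Gamma\mathbb R^{\mathcal F}$ with $w(g)=w(y)$, and let $y^*$ attain $c^*(y)$. Apply Lemma 8 to both $y$ and $y^*$. As before, we obtain $\tilde y\ge0$ with
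$$w(y)-\delta\mathbf 1\le w(\tilde y)\le w(y)+\delta\mathbf 1,\qquad|\tilde y|\le Kc^*(y)+\delta.$$
A limit point as $\delta\to0$ shows that $c^\circ(y)\le Kc^*(y)$. Hence $K\ge\chi$. $\blacksquare$

## 5. The MWUM Policy under Diffusion Scaling

The events used in Section 4.5 have positive probability, but that probability may be small. In this section, we show that MWUM-$\alpha$ with small $\alpha$ can also fail on typical sample paths.

**Proposition 10.** *Consider the star with four leaves and one flow type per queue, with $\rho_f=\mu_f=1/2$, $C=2$ and $\nu^r=\nu$. There is $b_0>0$ such that, under MWUM-$\alpha$,*
$$\lim_{\alpha\to0}\ \limsup_{r\to\infty}\ \mathsf P\big(\hat c(1)\le b_0\,2^{1/(2\alpha)}\big)=0.$$

This network has $\gamma=1/4$ and $K_{\mathrm D}=3$, and the scaled cost of the policy in Section 4.4 is tight.

*Proof.* We begin with a fluid estimate. Suppose that an MWUM-$\alpha$ trajectory has cost at most $M'$ on $[0,4M']$, and put $\beta=M'2^{-1/\alpha}$. We claim that at most one leaf has $y_j>3\beta$ at time $4M'$.

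While $n_j>q_j$, we have $x_j>1$, so $\dot q_j\ge0$ and $\dot n_j\le-1/4$. Since $n_j(0)\le M'/2$, it follows that $n_j\le q_j$, and hence $y_j\le3q_j$, from time $2M'$ on.

After that time, suppose that two leaves have $y_j>3\beta$. Their combined weight exceeds $2\beta^\alpha=(M')^\alpha\ge q_0^\alpha$, so every nonempty leaf is served at rate $1$. The second largest leaf backlog therefore decreases at rate $1/2$ while it exceeds $3\beta$. This proves the claim.

Now let $M=2b_0\,2^{1/(2\alpha)}$, and consider the event
$$F=\Big\{|\hat Y(1)|\le M,\ \sup_{t\le1}|\hat\xi(t)|\le M\Big\}.$$
Since $M\to\infty$ as $\alpha\to0$, Lemma 6 shows that it suffices to prove $\lim_{\alpha\to0}\limsup_r\mathsf P(F)=0$. In what follows, we discard events whose probability vanishes as $r\to\infty$.

On $F$, we have $\hat I_j(1)\le2M$ for each leaf $j$. By (8), each scaled workload is at most $3M$ at all slots up to $r^2$. Hence $\hat c\le13M$ on $[0,1]$.

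Divide $[0,1]$ into a fixed number $p$ of equal intervals, with endpoints rounded to slots. Apply the fluid limit theorem and the claim, with $M'=14M$, to the $\lceil 4M'r\rceil$ slots before each positive endpoint. The fluid approximation is uniform over bounded scaled initial states, by a subsequence argument. It follows that, at each endpoint, at most one leaf has
$$\hat Y_j>h:=43M\,2^{-1/\alpha}.$$

In each interval, there are therefore two leaves $i\ne j$ with $\hat Y_i,\hat Y_j\le h$ at both ends. Let $\Delta_k$ denote the increment over the $k$th interval. Since $Y_i-Y_j=\xi_i-\xi_j+I_i-I_j$, property (8) gives
$$\sum_{l=1}^4\Delta_k\hat I_l\ge\min_{1\le i<j\le4}\big|\Delta_k(\hat\xi_i-\hat\xi_j)\big|-2h.$$
Summing over $k$ shows that, on $F$,
$$\sum_{k=1}^p\min_{i<j}\big|\Delta_k(\hat\xi_i-\hat\xi_j)\big|\le8M+2hp.\tag{12}$$

As $r\to\infty$, the left side converges in law to $p^{-1/2}\sum_{k\le p}Z_k$. The $Z_k$ are independent copies of a fixed positive random variable with finite mean $m_0$.

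Take $p=\lceil(20M/m_0)^2\rceil$. By the law of large numbers, the limit exceeds $10M$ with probability tending to $1$ as $\alpha\to0$. For small $\alpha$, the term $2hp$ is at most a constant times $M^32^{-1/\alpha}=4b_0^2M$. If $b_0$ is small enough, the right side of (12) is thus at most $9M$, and the result follows. $\blacksquare$

## 6. Discussion and Future Work

We have determined how far the path-wise guarantee of [15] can be improved. In the critical fluid model, the optimal worst-case factor is $\kappa(\gamma)$, while the factor $1/\gamma$ is tight for MWUM-$\alpha$ as $\alpha\to0$. Under diffusion scaling with nondegenerate workload noise, the optimal factor is $\chi$ or infinity, according to whether the workload cone is min-closed.

The two scales differ in the cost of wasted capacity. In a balanced fluid model, a rival always retains a fraction $\gamma$ of its initial cost, so some waste is affordable. Under diffusion scaling, the traffic can empty the rival's network, so any avoidable waste on that scale makes the ratio unbounded.

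Several questions remain. The policy of Theorem 1 uses the load and the initial state, and we do not know whether a simple feedback rule that uses neither can attain a factor of order $\gamma^{-1/2}$. Theorem 4(ii) does not cover multi-hop networks with degenerate workload noise. Finally, when the workload cone is not min-closed, one may ask for the best factor that holds against each rival with probability at least $1-\delta$, and for its growth as $\delta\to0$.

## Appendix A. Implementation in the Stochastic Network

This appendix proves Lemmas 6 and 7, and shows that every trajectory is a fluid limit. We start with a deterministic rounding lemma.

**Lemma 11.** *Suppose that a target $\sigma(\tau)\in\Lambda$ is given at each integer time, and put*
$$\bar Q(\tau)=Q(0)+\Gamma A(\tau)-(I-R^\top)\sum_{s<\tau}\sigma(s).$$
*There is a rule for offering schedules, which uses only the targets given so far, such that for every integer $T$,*
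$$\max_{\tau\le T}|Q(\tau)-\bar Q(\tau)|\le b\Big(1+\max_{\tau\le T}|\bar Q(\tau)^-|\Big).$$

*Proof.* Keep a credit for each schedule, initially zero. At time $\tau$, write $\sigma(\tau)$ as a convex combination of schedules, and add the coefficients to the credits. Offer a schedule with the largest credit, and subtract $1$ from that credit.

After each step, the credits sum to zero and each exceeds $-1$, so they are bounded. The cumulative offered service therefore differs from the cumulative target by $O(1)$.

Let $Z_e(\tau)$ count the slots before $\tau$ in which $e$ was offered service while empty. Then
$$Q_e(\tau)=\bar Q_e(\tau)+Z_e(\tau)-\sum_{e'}R_{e'e}Z_{e'}(\tau)+O(1).$$
Evaluate this at the last such slot before $T$, if there is one. Since $Q_e=0$ there,
$$Z_e(T)\le\max_{\tau\le T}\bar Q_e(\tau)^-+\sum_{e'}R_{e'e}Z_{e'}(T)+O(1).$$
Induction along the acyclic routes bounds every $Z_e(T)$, and the lemma follows. $\blacksquare$

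**Every trajectory is a fluid limit.** Let a trajectory have controls $x(\cdot)$ and $\sigma(\cdot)$, and suppose that the scaled initial states converge to its initial state. In system $r$, allocate the rate $x_f(t/r)$ at time $t$ whenever $N_f>0$. Use Lemma 11, taking as the target in slot $\tau$ the average of $\sigma(\cdot)$ over $[\tau/r,(\tau+1)/r]$.

Each $N_f$ is a difference of Poisson processes with deterministic rates, reflected at zero. By the functional law of large numbers and the continuity of reflection, $N(r\cdot)/r\to n(\cdot)$ in probability, uniformly on bounded intervals. The scaled flow departures therefore converge to $\mu_f\int_0^tx_f$, and so $A_f(rt)/r\to\int_0^tx_f$. Hence the scaled $\bar Q$ converges to $q\ge0$. By Lemma 11, so does the scaled $Q$. $\blacksquare$

**Proof of Lemma 6.** The quantity $G_f-A_f$ vanishes when $N_f=0$. Otherwise, it lies between a sum of $N_f-1$ consecutive variables $B_{f,k}$ and a sum of $N_f$ consecutive ones.

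By Bernstein's inequality, a sum of $n$ of these variables differs from $n/\mu_f$ by more than $r^{-1/4}n+r^{1/2}$ with probability at most $2\exp(-r^{1/4}/b)$. With probability tending to $1$, at most $r^3$ flows arrive by time $r^2T$. A union bound over the $O(r^6)$ blocks of indices shows that, with probability tending to $1$,
$$|N_f/\mu_f-(G_f-A_f)|\le r^{-1/4}N_f+r^{1/2}+1/\mu_f$$
for all policies, all types and all times up to $r^2T$. For large $r$, this also gives $N_f\le b(|Y|+r^{1/2})$. The lemma follows. $\blacksquare$

**Proof of Lemma 7.** Put $\sigma(\tau)=\lambda-\Xi u(\tau)$. For each critical resource, $(\zeta^j)^\top\sigma(\tau)=1-w_j(u(\tau))\le1$. All the other constraints defining $\Lambda$, including nonnegativity, are strict at $\lambda$. Hence $\sigma(\tau)\in\Lambda$ if $\delta_0$ is small enough.

Schedule according to Lemma 11, and allocate the rate $C$ to type $f$ whenever $N_f>0$. Each $N_f$ is then an $M/M/1$ queue whose load tends to $\rho_f/C<1$. Its maximum over $[0,r^2T]$ is $O_{\mathsf P}(\log r)$. By the estimate in the proof of Lemma 6, $G-A=o_{\mathsf P}(r)$ uniformly on this interval.

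Finally, $(I-R^\top)\sigma(\tau)=\Gamma\rho-u(\tau)$. It follows that $\bar Q=\bar Y-\Gamma(G-A)$ and $Y-\bar Y=Q-\bar Q$. Lemma 11 gives the stated bound. $\blacksquare$
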